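# A Sampling and Flooding Algorithm for Stationary Points of Convex Multiplicative Programs, with Optimal Exponent for p ≥ 12

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many convex programs must be solved to find an ε-stationary point of a product of $p$ convex functions with values in a fixed interval $[1,K]$. For each fixed $p$, a randomized outcome space algorithm succeeds after an expected $O(\varepsilon^{-(p-1)/(p+3)})$ weighted-sum programs. For each fixed $p\ge12$, no randomized algorithm improves on this by more than a polylogarithmic factor, even on programs with only one stationary point. The same arguments apply to Vavasis' problem of finding an η-stationary point of a function with Lipschitz gradient on the $d$-dimensional cube. There, an expected $O(\eta^{-2d/(d+4)})$ evaluations suffice for every fixed $d$, and the exponent is optimal for $d\ge11$.

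**Key words:** Multiplicative programming, Outcome space, Stationary points, Oracle complexity, Randomized algorithms

## 1. Introduction

This article concerns the problem

$$(P_D)\qquad \min\ g(x)=\prod_{j=1}^p f_j(x),\quad\text{s.t. }x\in D.$$

Here $p\ge2$, the set $D$ is nonempty, compact and convex, and each $f_j$ is continuous and convex with $1\le f_j\le K$ on $D$. Global minimization of such products is NP-hard already for two linear factors [12]. The algorithms of Thoai [13], Kuno et al. [11] and Benson [3] work in the outcome space $\mathbb R^p$ and leave the decision variables to convex subproblems. Benson's algorithm solves one convex program per iteration. Efficient point search [4] is a heuristic alternative for linear factors. The natural measure of work for such methods is the number of convex programs solved.

We ask how large this number must be when only local optimality is wanted. For $0<\varepsilon<1$, call $x\in D$ *ε-stationary* if

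$$\sum_{j=1}^p \frac{f_j(x')}{f_j(x)}\ge p-\varepsilon\quad\text{for all }x'\in D. \tag{1}$$

With $\varepsilon=0$, this is the first-order optimality condition. By convexity and the arithmetic–geometric mean inequality, (1) holds at every local minimum and at every $x$ with $g(x)\le e^\varepsilon\min_Dg$. A *call* submits weights $\lambda>0$ and receives a minimizer $x$ of $\sum_j\lambda_jf_j$ over $D$, together with $f(x)$. We count only calls and allow exact real arithmetic. Repeated linearization of the product reaches (1) in $O(1/\varepsilon)$ calls.

The closest earlier work concerns a problem of Vavasis [14]. Let $F$ have a 1-Lipschitz gradient on $[0,1]^d$. A point $z$ is *η-stationary* if $\langle\nabla F(z),z'-z\rangle\ge-\eta|z'-z|$ for all $z'$ in the cube, and one counts evaluations of $(F,\nabla F)$. Gradient descent has exponent 2 in $1/\eta$. For the corresponding problem in unbounded dimension, that exponent is optimal [6].

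For $d=2$ the optimal exponent is $1/2$, by results of Vavasis [14], Bubeck and Mikulincer [5], and Hollender and Zampetakis [10]. For fixed $d\ge3$, Vavasis obtained the exponent $2d/(d+2)$. The best exponent known to us is $2(d-1)/(d+1)$, from [5], and we know of no earlier tight bound in any fixed dimension $d\ge3$.

Our purpose is to prove the following two theorems.

**THEOREM 1.1.** *Fix $p\ge2$ and $K\ge2$.*

*(a) A randomized algorithm always finds an ε-stationary point of $(P_D)$, using an expected $O(\varepsilon^{-(p-1)/(p+3)})$ calls.*

*(b) Let $p\ge12$. There is a constant $C=C(p)$ such that, for all small ε, every randomized algorithm that succeeds with probability at least $1/2$ on each instance makes, on some instance, an expected number of calls at least*

$$\varepsilon^{-(p-1)/(p+3)}\big/(\ln(1/\varepsilon))^{C}.$$

*This holds even if $D$ is a cube in $\mathbb R^{p-1}$, all factors but one are linear, and there is exactly one 0-stationary point.*

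**THEOREM 1.2.** *For fixed $d$, a randomized algorithm finds an η-stationary point of any function with 1-Lipschitz gradient on $[0,1]^d$ in an expected $O(\eta^{-2d/(d+4)})$ evaluations. For fixed $d\ge11$ and small η, every randomized algorithm with success probability at least $1/2$ needs, on some such function, an expected $\eta^{-2d/(d+4)}/(\ln(1/\eta))^{C(d)}$ evaluations.*

The upper bound in Theorem 1.2 improves that of [5] for every $d\ge3$. For $d=3$, the exponent falls from 1 to $6/7$.

Several ingredients come from earlier work. The passage to weights is a form of the transformation in [11]. Sampling before descent is due to Aldous [2], and the combination of a grid with descent to Vavasis [14]. Hidden tubes are used in [5,7,9,14], and random hidden paths in [1,15]. We add a flooding step to the algorithm, and a way of nesting hidden paths so that their costs multiply without creating stationary points.

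Section 2 converts $(P_D)$ to a problem in $p-1$ variables. Section 3 gives the algorithm. Section 4 constructs the hard functions, and Section 5 derives the lower bounds. Section 6 contains concluding remarks. The main probabilistic proof is in the Appendix.

## 2. Conversion to minimization over weights

Let $G$ be a continuous function on a cube $U\subset\mathbb R^d$, and let $0<\theta<1$. The algorithm needs two properties.

**(P1)** The function $G(u)-|u|^2/2$ is concave, and one oracle call evaluates $G$.

**(P2)** Given $u\in U$, two oracle calls produce either a solution of the original problem or a point $u^+\in U$ such that $G(u^+)\le G(u)-\theta$ and $G\le G(u)$ on the segment $[u,u^+]$.

We call the operation in (P2) a *descent step*.

For $(P_D)$, put $d=p-1$ and identify $\{u\in\mathbb R^p:\sum_ju_j=0\}$ isometrically with $\mathbb R^d$. Let $U$ be the cube with center 0 and side $2\sqrt p\ln K$, and set

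$$G_x(u)=\ln\Big(\frac1p\sum_{j=1}^pe^{-u_j}f_j(x)\Big),\qquad G(u)=\min_{x\in D}G_x(u).$$

**LEMMA 2.1.** *This function satisfies (P1) and (P2) with $\theta=\varepsilon/p$.*

*Proof.* The Hessian of $G_x$ lies between $0$ and $I$. A minimum of concave functions is concave, so (P1) holds.

Let $x$ attain $G(u)$, and put $u_j^+=\ln f_j(x)-\frac1p\ln g(x)$. Then $u^+\in U$. The arithmetic–geometric mean inequality gives $G_x(u^+)=\frac1p\ln g(x)\le G_x(u)$. Since $G_x$ is convex, $G\le G_x\le G(u)$ on $[u,u^+]$.

The weights at $u^+$ are proportional to $1/f_j(x)$, so a second call tests (1). If (1) fails, then $G(u^+)<G_x(u^+)+\ln(1-\varepsilon/p)\le G(u)-\varepsilon/p$. □

**LEMMA 2.2.** *In the setting of Theorem 1.2, $G=F$ satisfies (P1) and (P2) on $U=[0,1]^d$ with $\theta=\eta^2/8$.*

*Proof.* Property (P1) is immediate. Let $u^+$ be the projection of $u-\nabla F(u)$ onto $U$. Then

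$$\langle\nabla F(u),z-u^+\rangle\ge\langle u-u^+,z-u^+\rangle\quad\text{for all }z\in U.$$

If $|u-u^+|\le\eta/2$, this inequality and the Lipschitz condition show that $u^+$ is η-stationary. Otherwise, taking $z=u$ gives $F(u+\lambda(u^+-u))\le F(u)-\frac\lambda2|u^+-u|^2$ for $0\le\lambda\le1$. □

## 3. The algorithm

Divide $U$ into closed cubical *cells* of side δ, and put $B=d\delta^2/8$.

**LEMMA 3.1.** *Under (P1), every cell containing $u$ has a corner $v$ with $G(v)\le G(u)+B$.*

*Proof.* Choose a random corner $v$ with mean $u$. Each coordinate has variance at most $\delta^2/4$. Jensen's inequality gives $\mathbb E\,G(v)\le G(u)+\frac12\mathbb E|v-u|^2\le G(u)+B$. □

**SAMPLING AND FLOODING ALGORITHM**

The algorithm stops whenever a descent step produces a solution.

**Step 0.** Use the coarsest division with $\delta\le\theta^{2/(d+4)}$. Set $N=\lceil\theta^{-d/(d+4)}\rceil$.

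**Step 1.** Evaluate $G$ at $N$ independent, uniformly chosen grid vertices. Let $u^0$ be a best one. Call a cell *low* if one of its corners has value less than $G(u^0)$.

**Step 2.** Take descent steps from $u^0$ until reaching a point $u^1$ with $G(u^1)<G(u^0)-2B$.

**Step 3.** Start from a cell containing $u^1$. By breadth-first search, find the family $\mathcal C$ of all low cells reachable from it through chains of intersecting low cells.

**Step 4.** Let $u^2$ be a best corner of the cells in $\mathcal C$. Take descent steps from $u^2$ until the algorithm stops.

**THEOREM 3.1.** *Under (P1) and (P2), the algorithm always returns a solution. Its expected number of calls is $O(\theta^{-d/(d+4)})$, with a constant depending only on $d$ and $U$.*

*Proof.* Step 2 takes at most $2B/\theta+1$ descent steps. By Lemma 3.1, the starting cell of Step 3 is low.

A fresh random vertex is strictly better than all $N$ samples with probability at most $1/(N+1)$. Hence the expected number of low cells is $O(\delta^{-d}/N)$. Step 3 examines only low cells and their neighbors.

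Lemma 3.1 also gives $G(u^2)<G(u^0)-B$. By (P2), we have $G\le G(u^2)$ along the whole polygonal path of Step 4. Every cell meeting this path is therefore low. The path is connected and starts in a cell of $\mathcal C$, so all these cells belong to $\mathcal C$. The choice of $u^2$ and Lemma 3.1 now give $G\ge G(u^2)-B$ on the path. Thus Step 4 takes at most $B/\theta+1$ descent steps.

The expected total is $O(N+\delta^2/\theta+\delta^{-d}/N)=O(\theta^{-d/(d+4)})$. □

Together with Section 2, this proves the upper bounds in Theorems 1.1 and 1.2.

## 4. Folding, nesting, and piping operations

From now on $d\ge11$. Positive constants $c,C$ depend only on $d$ and may change from line to line. Put $\zeta=10^{-3}$.

Let σ be the smooth step that equals 0 on $(-\infty,0]$, equals 1 on $[1,\infty)$, and equals $(1+e^{1/r-1/(1-r)})^{-1}$ for $0<r<1$. On that interval $\sigma'=\sigma(1-\sigma)(r^{-2}+(1-r)^{-2})$. With $\bar\sigma=\min\{\sigma,1-\sigma\}$, it follows that

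$$4\bar\sigma\le\sigma'\le C\bar\sigma^{1-\zeta}. \tag{2}$$

For $r\ge0$ let $\varphi(r)=1-(1-r^2)_+^2$. Then

$$\varphi\le2r^2,\qquad \varphi'\ge3r\ \text{ for }r\le\tfrac12,\qquad \varphi'\ge1-\varphi\ \text{ for }r\ge\tfrac12. \tag{3}$$

In particular, $\varphi'\ge\min\{\varphi,1-\varphi\}$. We write points as $(t,y)\in\mathbb R\times\mathbb R^{d-1}$.

**DEFINITION 4.1.** A *passage* of radius ρ and width $h$, with exit $a$ satisfying $|a|\le h/2$, is a $C^1$ function $L$ on $[3,4]\times\mathbb R^{d-1}$ such that

- $L=t\,(2\varphi(|y|/\rho)-1)$ near $t=3$;
- $L=t\,(2\varphi(|y-a|/\rho)-1)$ near $t=4$;
- $L=t$ for $|y|\ge h$.

It has *slope* γ and *curvature* Λ if $|\nabla L|\ge\gamma$ everywhere and $\nabla L$ is Λ-Lipschitz.

A passage is a hillside that rises with $t$, cut by a thin pipe whose floor falls with $t$. We shall interrupt the pipe by many wide, thin *halls*. Each hall contains a smaller passage, which hides the point where the pipe resumes. Following the pipe therefore requires solving the smaller passages one after another. The halls occupy so little volume that an algorithm is unlikely to find a later one by chance.

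### 4.1. FOLDING

We first pack a long uphill curve into a cube. Let $n\ge4$ be even, and use coordinates $z_1,\dots,z_d$. For $v\in\{0,\dots,n\}^{d-1}$, the *rod* $v$ is $\{v\}\times[1,n+1]$, oriented by the sign $(-1)^{v_1+\dots+v_{d-1}}$.

List the rods in reflected lexicographic order, so that coordinate $j$ runs in the direction $(-1)^{v_1+\dots+v_{j-1}}$. The list starts at $(0,\dots,0)$ and ends at $(n,\dots,n)$. Consecutive rods are adjacent and oppositely oriented. Join them by half circles of radius $1/2$.

Enter the first rod from the negative $z_1$-axis by a unit quarter circle. Leave the last rod by a unit quarter circle followed by a ray in the positive $z_1$-direction. Call the resulting curve Γ.

**LEMMA 4.1.** *Let $A=(32n)^{d-1}$. There is a smooth function $\hat E$ on $\mathbb R^d$ with the following properties.*

*(a) $\hat E=Az_1$ outside the box $-\frac14\le z_1\le n+\frac14$, $|z_i|\le3n$ for $i\ge2$. Everywhere,*

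$$\partial_1\hat E\ge0,\qquad cA^{-2\zeta}\le|\nabla\hat E|\le CA,\qquad\|\nabla^2\hat E\|\le CA.$$

*(b) If $z$ is within $1/100$ of a point of Γ with unit tangent τ, then $\langle\nabla\hat E(z),\tau\rangle\ge c$. If that point is on a rod, then $\nabla\hat E(z)=\tau$.*

*Proof.* For integers $k$, put $S(r)=k+\sigma(2(r-k)-\frac12)$ on $[k,k+1]$. Thus $S=k$ within $1/4$ of $k$. Let $A_j=(32n)^{d-j}$ and define

$$E_d=z_d,\qquad E_j=A_jS(z_j)+\cos(\pi S(z_j))\,E_{j+1}.$$

On the box, induction gives $|E_{j+1}|\le4nA_{j+1}=A_j/8$. Hence

$$\partial_jE_1=b_jS'(z_j)\prod_{i<j}\cos\pi S(z_i)\quad(j<d),\qquad \partial_dE_1=\prod_{i<d}\cos\pi S(z_i), \tag{4}$$

where $b_j=b_j(z)\in[A_j/2,3A_j/2]$. Take the first $j<d$ with $|\cos\pi S(z_j)|\le\frac12$, or take $j=d$ if there is none. By (2) and (4), $|\partial_jE_1|\ge2^{-d}$.

Now set

$$\chi=\sigma(8z_1+2)\,\sigma(8n-8z_1+2)\prod_{i\ge2}\sigma(3-|z_i|/n),\qquad \hat E=Az_1+\chi\,(E_1-Az_1).$$

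On the box, $E_1-Az_1$ and its first two derivatives are bounded by $CA$. This gives the upper bounds in (a). Since $|E_2|\le A/8$, we have $(\partial_1\chi)(E_1-Az_1)\ge0$. Therefore

$$\partial_1\hat E\ge(1-\chi)A. \tag{5}$$

By (2), $|\nabla\hat E-\nabla E_1|\le CA(1-\chi)^{1-\zeta}$ on the box. If the right side is at most $2^{-d-1}$, then $|\nabla\hat E|\ge2^{-d-1}$. Otherwise (5) gives $|\nabla\hat E|\ge cA^{-2\zeta}$. This proves (a).

On rods, (b) follows from (4). On the two rays it follows from (a).

On a half circle that changes coordinate $j$, we have $\tau_j\partial_j\hat E\ge0$ by (4). If $|\tau_d|\ge1/10$, then $z_j$ is at least $0.04$ from the middle value between the two rods, on the same side as the curve point. Thus $\tau_d\partial_d\hat E\ge c$. If $|\tau_d|<1/10$, then $z_j$ is within $0.06$ of the middle value, where $S'\ge2$. In that case $\tau_j\partial_j\hat E\ge A_j/2\ge2$, while $|\partial_d\hat E|\le1$.

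On a quarter circle, $\tau_1,\tau_d\ge0$ and $\partial_d\hat E=\chi$. Moreover, $\chi>0$ implies $\tau_d\ge0.7$, and $\chi<1$ implies $\tau_1\ge0.4$. Inequality (5) completes the proof. □

### 4.2. NESTING

The next lemma builds a hall around a given passage. The entering and leaving pipes have radius 1. Write $\varphi_a(y)=\varphi(|y-a|)$.

**LEMMA 4.2.** *Let $L$ be a passage of radius $\rho'\le\frac12$, width $h'\ge2$, exit $a$, slope $\gamma'$ and curvature $\Lambda'$. Let $m\ge\max\{12,(\rho')^{-2}\}$ and $0\le\nu\le m$. Let $e(t)$ be affine on $[0,6]$, with slope $\beta\in(0,\frac12]$ and values in $[3m,4m]$. Put $\bar\nu=5(1-\beta)$. There is a $C^1$ function $H$ on $[0,6]\times\mathbb R^{d-1}$ with the following properties.*

*(a) $H=e$ for $|y|\ge3h'$. At $t=0$ and $t=6$, respectively, $H$ agrees to first order with*

$$\varphi_0e-(1-\varphi_0)(e+\nu)\qquad\text{and}\qquad\varphi_ae-(1-\varphi_a)(e+\nu+\bar\nu).$$

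*(b) $\nabla H$ is $(Cm+\Lambda')$-Lipschitz, and $|\nabla H|\ge\min\{\gamma',\mu\}$, where $\mu=c(\beta/h')(\beta/m)^{2\zeta}$.*

*(c) For $t\le3$, $H$ does not depend on $L$ or $a$. For $3\le t\le4$, the same is true of $H-L$. For $t\ge4$ and $|y-a|\ge1$, $H$ coincides with a function that does not depend on $L$ or $a$.*

*Proof.* Put $w(t)=\sigma(t)\sigma(6-t)$ and $\kappa(t)=2tw(t)$. Define α and $W$ by

$$\alpha(0)=-e(0)-\nu,\qquad\alpha'=-\beta-(1-\beta)w,\qquad W=e-\alpha-\kappa.$$

Then $5m\le W\le10m$, and the first two derivatives of $\alpha,\kappa,W$ are bounded by $C$. With $b(y)=(\sqrt{1+|y|^2}-1)/(2h')$, define a conical bowl and a flat-bottomed bowl by

$$\varphi_B=1-(1-b)_+^2,\qquad\varphi_F=\varphi((2b-1)_+).$$

Both equal 1 for $|y|\ge3h'$, and $\varphi_F=0$ for $|y|\le h'$. Let

$$(\Phi_0,\dots,\Phi_6)=(\varphi_0,\varphi_0,\varphi_B,\varphi_F,\varphi_F,\varphi_a,\varphi_a),$$

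and put $\Phi=(1-\sigma(t-i))\Phi_i+\sigma(t-i)\Phi_{i+1}$ for $i\le t\le i+1$. Let $\psi=\varphi(|y|/\rho')$ for $t\le3$ and $\psi=\varphi(|y-a|/\rho')$ for $t\ge4$. Define

$$H=\begin{cases}\alpha+\kappa\psi+W\Phi,&t\notin[3,4],\\ \alpha+t+L+W\Phi,&t\in[3,4].\end{cases}$$

The two formulas match by Definition 4.1. Parts (a) and (c), and the Lipschitz bound, follow directly.

If $3\le t\le4$ and $|y|\le h'$, then $\nabla H=\nabla L$. At every other point we show that $|\nabla_yH|\le\mu$ implies $|\partial_tH|\ge\beta/2$, provided the constant in μ is small enough.

*Case 1: $t\le1$ or $t\ge5$.* Let $r=|y|$ or $r=|y-a|$, respectively. Both ψ and Φ are nondecreasing in $r$, so $W\varphi'(r)\le\mu$.

If $r\le\frac12$, then (3) gives $r\le\mu/(3W)$, and hence $\psi,\Phi\le\mu$. Thus $\partial_tH=\alpha'+\kappa'\psi+W'\Phi\le-\beta+C\mu$.

If $r\ge\frac12$, then $\psi=1$ and $1-\Phi\le\mu$. Thus $\partial_tH=\beta-W'(1-\Phi)\ge\beta-C\mu$.

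*Case 2: $1\le t\le3$, or else $4\le t\le5$ and $|y-a|\le\rho'$.* Here

$$\partial_tH=2\psi-1-(1-\beta)\Phi+W\partial_t\Phi. \tag{6}$$

The $y$-gradients of $\psi,\Phi_i,\Phi_{i+1}$ are nonnegative multiples of one radial vector, so they do not cancel. We claim that

$$|\Phi_{i+1}-\Phi_i|\le Ch'\big(|\nabla\Phi_i|+|\nabla\Phi_{i+1}|\big). \tag{7}$$

Note that $h'|\nabla\varphi_B|=(1-b)_+|y|/\sqrt{1+|y|^2}$.

- For $i=1$, the left side is at most $C|y|^2$ when $|y|\le\frac12$, and (3) applies. When $|y|\ge\frac12$, it is at most $C(1-b)_+$.
- For $i=2$, it is at most $C\min\{b,(1-b)_+\}\le Ch'|\nabla\varphi_B|$.
- For $i=4$, it equals $\varphi_a\le|\nabla\varphi_a|$.

This proves (7). By (2) and (7), $|\partial_t\Phi|\le C(h'|\nabla_y\Phi|)^{1-\zeta}$. Consequently

$$W|\partial_t\Phi|\le Cm^\zeta(h'\mu)^{1-\zeta}\le\beta/4.$$

Also $\min\{\psi,1-\psi\}\le\kappa|\nabla\psi|\le\mu$. If $\psi\le\mu$, then (6) is at most $-\frac12$. If $\psi\ge1-\mu$, then (6) is at least $\beta-2\mu-\beta/4$.

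*Case 3: $3\le t\le4$ and $|y|\ge h'$, or else $4\le t\le5$ and $|y-a|\ge\rho'$.* Formula (6) holds with $\psi=1$. Since $\varphi_a\ge\varphi_F$, we have $\partial_t\Phi\ge0$. Hence $\partial_tH\ge\beta$. □

### 4.3. PIPING

Fix a sufficiently large $s_*=s_*(d)$. For each real $s\ge s_*$ and each width $h\in[2d,s^{1/(d-1)}]$, we now define a *random passage of size $s$*. Put

$$s'=s^{d/(d+4)},\qquad\rho=s^{-2/d},\qquad\rho'=(s')^{-2/d},\qquad h'=(s')^{1/(d-1)}.$$

Thus $s/s'=(\rho')^{-2}$. Let $n$ be the largest even integer with $M:=n(n+1)^{d-1}\le s/s'$. Put $m=1000M$ and $\ell=1/(8n)$. Then

$$\frac{s}{2s'}\le M\le\frac s{s'},\qquad(\ell/\rho)^d\ge c\,ss'. \tag{8}$$

In particular, $h'\rho/\ell$ and $h\rho$ tend to 0 as $s\to\infty$.

Transfer Lemma 4.1 to the slab by setting

$$(t,y)=(13/4,0)+\ell z,\qquad E=13/4+\ell\hat E/A.$$

Then $3\le E\le4$, $|\nabla E|\le C$ and $\|\nabla^2E\|\le Cn$. We have $E=t$ near $t=3$, for $t\ge3.5$, and for $|y|\ge h$. Divide the rods into $M$ *stretches* of length ℓ, numbered in their order along Γ.

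Set $o_1=0$, and choose the following objects independently:

- numbers $\xi_1,\dots,\xi_M$, uniform in $[\ell/10,\ell/5]$;
- offsets $o_2,\dots,o_{M+1}$, uniform in the cube $[-\ell/(1000d),\ell/(1000d)]^{d-1}$ perpendicular to the rods;
- random passages $L_1,\dots,L_M$ of size $s'$ and width $h'$, with exits $a_1,\dots,a_M$;
- an exit $a$, uniform in the ball of radius $h/2$ in $\mathbb R^{d-1}$.

*Hall $j$* is a cylinder of length $6\rho$ and radius $3h'\rho$. Its axis is parallel to stretch $j$, is displaced from it by $o_j$, and begins at distance $\xi_j$ along it. Identify the hall with $[0,6]\times\{|y|\le3h'\}$ by a similarity of ratio ρ. In these coordinates, $e=mE$ is affine with slope $\beta=m\rho/A\le\frac12$. On the hall, put $L=H/m$, where $H$ is given by Lemma 4.2 for $L_j$ and $\nu=(j-1)\bar\nu$.

*Pipe $j$* is the union of the normal discs of radius ρ along an axis defined as follows. Axis 0 follows Γ from $t=3$ to hall 1. For $j\ge1$, axis $j$ starts at the exit of hall $j$ and follows Γ with the displacement

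$$(1-\lambda)(o_j+\rho a_j)+\lambda o_{j+1},\qquad\lambda=\sigma(4l/\ell-2), \tag{9}$$

where $l$ is arc length on Γ from the start of stretch $j$. For $j<M$, it ends at hall $j+1$. Axis $M$ reaches $t=3.5$ along a line $y=y^*$, and then continues as the graph

$$y=y^*+\sigma(4t-14.4)\,(a-y^*).$$

On pipe $j$, let φ stand for $\varphi(\text{distance to the axis}/\rho)$, and put

$$L=\varphi E-(1-\varphi)(E+j\bar\nu/m). \tag{10}$$

In the last pipe, lower the constant $M\bar\nu/m\le1/200$ smoothly to zero on $3.9\le t\le3.95$. Do this with first derivative at most $1/4$ in absolute value and second derivative bounded by $C$. Outside the halls and pipes, put $L=E$.

The recursion ends when $s'<s_*$. At this bottom level we omit the halls, set $a_j=0$ and $\bar\nu=0$, and let consecutive pipes join. Let $k$ be the number of levels above the bottom one. Then $k\le C\ln\ln s$.

**THEOREM 4.1.** *Every realization of $L$ is a passage of radius ρ, width $h$ and exit $a$. It has curvature $C_0\rho^{-2}$, with $C_0=C_0(d)$, and slope $\gamma=1000^{-k}s^{2/d-1/2}$.*

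*Proof.* The axes have curvature at most $C(1/\ell+h)=o(1/\rho)$. Distinct rods and turns are separated on the scale ℓ, except where they join. The final graph is planar, with its tangents in one quadrant. Thus, for large $s_*$, each point within $2\rho$ of an axis has a unique nearest point on it.

By [8, Theorem 4.8], the nearest-point map $P$ is then 2-Lipschitz within distance ρ of the axis, and the squared distance has gradient $2(z-Pz)$. So (10) has a $C\rho^{-2}$-Lipschitz gradient. The pieces of $L$ match to first order by Lemma 4.2(a), and the conditions of Definition 4.1 hold.

By induction, the gradient in a hall has Lipschitz constant at most

$$\frac{Cm+C_0(\rho')^{-2}}{m\rho^2}\le(C+C_0/500)\rho^{-2}.$$

This proves the curvature bound for a suitable $C_0$.

We turn to the slope. Outside the halls and pipes, $|\nabla L|\ge cA^{-1-2\zeta}$. In a pipe, if $\frac14\le\varphi\le\frac34$, then (3) gives $|\nabla L|\ge1/\rho-C\ge1$. Otherwise, let τ be the tangent at the nearest point of the axis. It is orthogonal to $\nabla\varphi$, so

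$$\langle\nabla L,\tau\rangle=(2\varphi-1)\langle\nabla E,\tau\rangle.$$

Its absolute value is at least $c/A$ before $t=3.5$, by Lemma 4.1(b), and at least $c/h$ afterwards. Where the last constant is lowered, $\langle\nabla E,\tau\rangle=1$ and the additional term has absolute value at most $1/4$.

In a hall, Lemma 4.2 bounds the gradient below by the smaller of

$$\frac{\gamma'}{m\rho}\ge1000^{-k}(s')^{-1/2-2/d}s^{2/d}=\gamma
\qquad\text{and}\qquad
\frac{\mu}{m\rho}\ge\frac{c\,s^{-2\zeta}}{Ah'}.$$

Now $A\le C(s/s')^{(d-1)/d}$, and

$$\frac{4(d-1)}{d(d+4)}+\frac{d}{(d+4)(d-1)}+2\zeta<\frac12-\frac2d. \tag{11}$$

Indeed, at $d=11$ the left side is below $0.3178$ and the right side is above $0.3181$. As $d$ grows, the left side decreases and the right side increases. We also have $1/(d-1)<1/2-2/d$. Hence all the lower bounds above are at least γ when $s_*$ is large. □

## 5. The lower bounds

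Let the *exit zone* $Z$ be the part of the last pipe with $t\ge3.5$. Define $L^0=L$ for $t<3.5$ and $L^0=t$ for $t\ge3.5$. Then $L=L^0$ outside $Z$, and $L^0$ is independent of $a$.

Define $r=\rho$ at the bottom level and $r=\rho r'$ at higher levels, where $r'$ is the value for size $s'$. Summing the geometric series of exponents gives $1/s\le r\le\rho$. A *probe* reveals the restriction of a function to a chosen ball of radius $r$.

**THEOREM 5.1.** *There is an integer $q\ge c4^{-k}s$ with the following property. For every deterministic adaptive strategy making $q$ probes of $L^0$, the probability that some probed ball meets $Z$ is at most $1/10$.*

*Proof.* See the Appendix.

*Proof of the lower bound in Theorem 1.2.* Take a random passage $L$ of size $s$ and width $h=2d$. Let $Q=[2,4]\times[-2h,2h]^{d-1}$. Put $F=L$ for $t\ge3$. For $2\le t\le3$, put

$$F=t(2\psi-1)+c_2\,\sigma(3-t)|y|^2,\qquad\psi=\varphi(|y|/\rho).$$

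Here $c_2=c_2(d)>0$ is so small that the $t$-derivative of the last term is at most $1/4$ in absolute value on $Q$. The function $F$, its gradient, and the Lipschitz constant of its gradient are bounded by $C\rho^{-2}$.

At every point of $Q\setminus Z$ there is a unit direction, feasible for a distance at least $\rho/3$, in which the derivative of $F$ is at most $-\gamma$. For large $s$ we have $\gamma\le c_2\rho/3$, and the following choices work.

- For $t\le3$ and $\psi\le\frac14$, increase $t$.
- For $2.5\le t\le3$ and $\psi\ge\frac34$, decrease $t$.
- At the remaining points with $t\le3$, move $y$ toward 0. Here $|y|\ge\rho/3$, and the radial derivative is at least $c_2\rho/3$.
- For $t\ge3$ with $|y|\ge h$ or $t\ge3.5$, decrease $t$.
- At all other points, follow $-\nabla L$.

Map $Q$ affinely onto the unit cube, and multiply $F$ by $c\rho^2$. The resulting function has a 1-Lipschitz gradient. For $\eta<\eta_s$, all its η-stationary points lie in the image of $Z$, where

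$$\eta_s=c\rho^2\gamma\ge s^{-(d+4)/(2d)}(\ln s)^{-C}. \tag{12}$$

One probe determines a value and a gradient. Consider a deterministic algorithm with fewer than $q$ evaluations, and regard its output as one more probe. If its run against $L^0$ never meets $Z$, then its run against $L$ is identical, and it fails. By Theorem 5.1, it succeeds with probability at most $1/10$. Averaging gives the same bound for randomized algorithms on this distribution.

An algorithm with success probability at least $1/2$ and expected cost at most $T$ still succeeds with probability at least $1/4$ when cut off at cost $4T$. Hence $4T+1\ge q\ge s(\ln s)^{-C}$. By (12), we may take $s=\eta^{-2d/(d+4)}(\ln(1/\eta))^{-C}$. □

*Proof of Theorem 1.1(b).* Let $d=p-1$ and $D=[1,1+1/(8d)]^d$. Transfer $F$ affinely from $Q$ to $D$ and multiply it by $c\rho^2$. Choose $c$ so that the resulting function $\tilde F$, its gradient, and the Lipschitz constant of its gradient are all bounded by $1/8$. Define

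$$f_j(x)=x_j\quad(j\le d),\qquad f_p(x)=\frac32\cdot\frac{e^{\tilde F(x)}}{x_1\cdots x_d}.$$

All factors take values in $[1,2]$. The Hessian of $-\sum_j\ln x_j$ is at least $\frac34I$ on $D$, so $\ln f_p$ is strongly convex. Thus $f_p$ is strongly convex and has a Lipschitz gradient, with constants depending only on $d$. The product is $\frac32e^{\tilde F}$.

Fix $x\in D$, and let $\Psi(x')$ be the left side of (1). Then $\Psi(x)=p$, $\nabla\Psi(x)=\nabla\tilde F(x)$, and $\nabla\Psi$ is $C$-Lipschitz. If $x$ is outside the image of $Z$, a step of length $c\eta_s$ in the direction found above gives $\Psi(x')\le p-c\eta_s^2$. So for $\varepsilon<c\eta_s^2$, every ε-stationary point lies in the image of $Z$.

Points of $Z$ with $t<4$ are interior to $Q$ and have nonzero gradient. At $t=4$, the conditions $\nabla_yF=0$ and $\partial_tF\le0$ force $y=a$. Hence there is exactly one 0-stationary point.

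It remains to simulate calls by probes. After division by $\lambda_p$, a call minimizes $f_p$ plus a linear function over $D$. The projected gradient method converges linearly, at a rate depending only on $d$. In $O(\ln s)$ probes it therefore locates the unique minimizer to within $cr$. One more probe reveals $f_p$ on a neighborhood of the minimizer, and this determines the exact answer to the call.

The preceding proof now gives a lower bound of $s(\ln s)^{-C}$ calls. By (12), we may take $s=\varepsilon^{-d/(d+4)}(\ln(1/\varepsilon))^{-C}$. Finally, $d/(d+4)=(p-1)/(p+3)$. □

The same bound covers the subproblem used in [3].

**COROLLARY 5.1.** *Theorem 1.1(b) remains true if the algorithm may also, at unit cost, evaluate the factors and their gradients or obtain a solution of*

$$\min\{\lambda\in[0,1]:\ f(x)\le w+\lambda(w^I-w),\ x\in D\},$$

*where $w,w^I$ lie in a fixed bounded set and $\lambda=1$ is feasible.*

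*Proof.* An evaluation takes one probe. In our instances, $f_p$ decreases in every coordinate. Therefore λ is feasible exactly when the point

$$x_j(\lambda)=\min\{1+1/(8d),\ w_j+\lambda(w_j^I-w_j)\},\qquad j\le d,$$

lies in $D$ and satisfies the last inequality. The feasible values form an interval containing 1. Bisection with $O(\ln s)$ probes locates its left endpoint to within $cr$, and one more probe determines an exact solution. □

## 6. Concluding remarks

(1) For fixed $p\ge12$, the randomized number of convex programs needed for ε-stationarity has exponent exactly $(p-1)/(p+3)$. The hard instances have no nonglobal local minima, so their difficulty does not come from multiextremality.

(2) For fixed $d\ge11$, the randomized exponent in Vavasis' problem is exactly $2d/(d+4)$.

(3) We have not proved optimality for $p\le11$ or $d\le10$, where inequality (11) fails. Some restriction is necessary, since the optimal exponent for $d=2$ is $1/2$. Our lower bounds apply to deterministic algorithms too, but we do not determine whether such algorithms can attain them.

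## Appendix

*Proof of Theorem 5.1.* We first estimate the probability that a fixed ball of radius at most ρ meets various parts of the construction. Such a ball is close to only boundedly many stretches and turns of Γ, so only boundedly many halls and pipes can meet it. Put $\omega=\rho/\ell$. By (8), and since $(2d+4)(d-3)\ge d(d+4)$,

$$s'\omega^d\le C/s,\qquad\omega^{d-3}\le C/s.$$

*Halls.* For $j\ge2$, meeting hall $j$ confines $\xi_j$ to an interval of length $C\rho$ and $o_j$ to a ball of radius $Ch'\rho$. The probability is at most $C(h')^{d-1}\omega^d=Cs'\omega^d\le C/s$.

*Pipes before $t=3.5$.* Extend pipe $j$ straight backward through the last third of hall $j$, and call the result $P_j$. Along stretch $j$, its axis has slope at most 1 relative to the rod. Meeting $P_j$ there confines the displacement (9), evaluated at the position of the ball's center, to a ball of radius $4\rho$.

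If $\lambda\ge\frac12$, this has probability at most $C\omega^{d-1}$ over $o_{j+1}$. If $\lambda\le\frac12$, it has probability at most $C/s'$ over $a_j$. When $j\ge2$, it also has probability at most $C\omega^{d-1}$ over $o_j$.

Beyond stretch $j$, the axis is a translate by $o_{j+1}$ of a curve parallel to a coordinate 2-plane. Meeting this part confines at least $d-2$ coordinates of $o_{j+1}$ to intervals of length $C\rho$. The probability is at most $C\omega^{d-2}$.

*The exit zone.* If the ball meets $Z$, then the $y$-coordinate $\bar y$ of its center is within $2\rho$ of $(1-\lambda)y^*+\lambda a$ for some $\lambda\in[0,1]$. If $\lambda\le\frac12$, then $y^*$ is within $4\rho$ of a line through $a$ and $\bar y$. Since $y^*$ is uniform in a $(d-2)$-dimensional cube of side $c\ell$, this has probability at most $C\omega^{d-3}$. If $\lambda\ge\frac12$, then $a$ is within $4\rho$ of a line through $y^*$ and $\bar y$. This has probability at most $C\rho^{d-2}$.

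Let $T_j$ be the union of $Z$ and of all halls and pipes with index greater than $j$. Let $\mathcal F_j$ consist of the variables $o_i,\xi_i$ for $i\le j$ and $L_i$ for $i<j$. We have shown that there is a constant $C_1$, independent of $s_*$, such that for every fixed ball and every $j\ge1$,

$$\Pr(\text{ball meets }T_j)\le C_1/s, \tag{13}$$

$$\Pr(\text{ball meets }P_j\mid\mathcal F_j,L_j^0)\le C_1/s'. \tag{14}$$

Put $c_1=1/(20C_1)$, and assume $s_*\ge1/c_1$. We prove the theorem by induction, with the additional property $q\le c_1s$. At the bottom level, $q=1$ works by the estimate for $Z$.

Suppose $q'$ works for size $s'$, and let $q=Mq'/2$. This is an integer, and (8) gives $sq'/(4s')\le q\le c_1s$. Fix a strategy, extended arbitrarily beyond $q$ probes. We simulate it in $M$ phases.

For phase $j$, define a function $O_j$ as follows.

- On halls and pipes with index less than $j$, it equals $L$.
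- On hall $j$, it is given by Lemma 4.2(c), with $L_j^0$ in place of $L_j$ and with the exit-independent function on the last third.
- Everywhere else, it equals $E$.

Thus $O_j$ depends only on $\mathcal F_j$ and $L_j^0$. Let $Y_j$ be the union of $P_j$ and the image of the exit zone of $L_j$. Then

$$O_j=L^0\quad\text{outside }Y_j\cup T_j. \tag{15}$$

In phase $j$, continue the strategy for $q'$ tentative probes, answered by $O_j$. If one of them meets $Y_j$, discard the first such probe and all later ones, and call the phase *short*. Retain the other probes. The next phase resumes after the last retained probe.

The set $Y_j$ is determined by $\mathcal F_{j+1}$. By induction on $j$, the state at the start of phase $j$ is therefore determined by $\mathcal F_j$.

Given $\mathcal F_j$, the tentative probes of phase $j$ amount to a deterministic strategy making at most $q'$ probes of $L_j^0$, of radius $r'$. The induction hypothesis and (14) give

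$$\Pr(\text{phase }j\text{ is short}\mid\mathcal F_j)\le\frac1{10}+\frac{C_1q'}{s'}\le\frac15.$$

The number of short phases is thus stochastically dominated by a binomial variable with parameters $M$ and $1/5$. By Chebyshev's inequality, it exceeds $M/2$ with probability at most $2/M\le1/20$.

The tentative probes of phase $j$ are independent of $T_j$. By (13), the probability that some tentative probe of some phase $j$ meets $T_j$ is at most $Mq'C_1/s\le1/20$.

With probability at least $9/10$, neither of these two events occurs. In that case (15) shows that the retained probes form an initial part of the true run against $L^0$. There are at least $Mq'/2=q$ of them, and none meets $Z$. □
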